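\documentclass[journal,draftclsnofoot,onecolumn,12pt]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ng}{\mathcal{N}_g}
\newcommand{\Ni}{\mathcal{N}_i}

\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for Delay Sensitive Hierarchical Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence of {\it delay sensitive} hierarchical federated learning (HFL) is revisited. In this algorithm, due to Ali and Arafa, each group of clients trains until a wall-clock deadline, and a global server averages the groups' updates after dividing each by its random number of iterations. A short proof of the global convergence theorem for smooth non-convex losses is given. A global round is written as an average of steps that contain {\it one} stochastic gradient each, and Jensen's inequality is applied before noise is separated from signal. As a result, no correlation between two stochastic gradients has to be controlled, and no bound on the deviation between consecutive rounds is needed.

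The proof covers the full range of learning rates $0<\alpha\leq 1/L$ and gives a smaller bound: of the five original terms, two are unchanged, one is divided by four, and two disappear. The per-group theorem and the convergence rate follow from the same lemma.
\end{abstract}

%===
\section{Introduction}

In federated learning (FL), clients fit a shared model by exchanging updates with a parameter server, while their data stay where they were collected \cite{mcmahan}. Hierarchical FL (HFL) splits the clients into groups, and places a local parameter server (LPS) between each group and the global parameter server (GPS). Ali and Arafa \cite{ali} proposed a {\it delay sensitive} version, in which deadlines and random delays decide how many steps of stochastic gradient descent (SGD) each group takes. Their main result \cite[Theorem~2]{ali} bounds the average squared gradient of the global loss. That theorem is the subject of this paper.

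\noindent\textbf{Challenges and Related Work.} The usual analysis of local updates starts from the smoothness inequality and estimates its two terms separately: the inner product by polarization, and the second moment of the update by splitting it into signal and noise. A drift bound then controls how far the local models have moved. Yu, Yang and Zhu \cite{yu} give a concise proof of this kind, under the same four assumptions as \cite{ali}. They follow the average of the local models one SGD step at a time, which works because each round starts from the last such average. This is no longer so when updates are divided by their iteration counts.

For such normalized updates, a whole round is treated as one step. The difficulty is that the noise in an early iteration moves the points at which later gradients are evaluated, so the signal and the noise of a round are {\it correlated}. The closest analysis is that of FedNova by Wang {\it et al.} \cite{fednova}, on which \cite{fedvarp} builds. It separates the two by $\|a+b\|^2\leq2\|a\|^2+2\|b\|^2$, and then uses orthogonality of the noise terms \cite[Appendix~C.3]{fednova}. These works dispense with bounded gradients and obtain a speedup in the number of clients, neither of which is pursued in \cite{ali} or here. In the present setting, however, absorbing the factor $2$ as they do restricts the learning rate to $\alpha\leq1/(2L)$, where $L$ is the smoothness constant.

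The theorem in \cite{ali} is stated for all $\alpha\leq 1/L$. Its proof splits signal from noise with no cross term, a step that can fail (see Section~\ref{sec_ex_split}). It then bounds the drift by passing through each group's final model of the {\it previous} round, using a separate deviation lemma.

\noindent\textbf{Contributions.} These difficulties lead to the following question:
\begin{center}
{\it Can a global round be analyzed one stochastic gradient at a time,\\ with no loss in the constants or in the range of learning rates?}
\end{center}
We show that it can:
\begin{itemize}
\item We prove the global theorem of \cite{ali}, in a stronger form, by one four-line computation and one substitution. The tools are the smoothness inequality, convexity of $\|\cdot\|^2$, and the bias-variance identity for a single stochastic gradient.
\item The proof needs no deviation lemma, no separate estimates of the inner product and the second moment, and no orthogonality between noise terms. In particular, it allows the clients' samples at a given iteration to be dependent.
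\item We recover the per-group theorem and the rate of convergence in \cite{ali} from the same computation.
\end{itemize}

The ingredients have known origins. For an average with a single term, Lemma~\ref{lem_descent} below is essentially the descent lemma for biased SGD of Ajalloeian and Stich \cite[Section~4.1]{biased}. Its convexity step is familiar from the analysis of moving-average estimators, e.g., \cite{scgd}. We recenter each stochastic gradient by the control variate of SVRG \cite{svrg}, with sampling weights as in \cite{proxsvrg}; SCAFFOLD \cite{scaffold} uses related corrections in FL. Here the correction appears only in the proof and averages to zero. Our contribution is to combine these devices in an order that makes the correlations irrelevant.

\noindent\textbf{Notation and Organization.} We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product on $\mathbb{R}^d$, and $|\cdot|$ for the size of a set. All numbering in, and comments on, \cite{ali} refer to its arXiv version.

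Section~\ref{sec_model} recalls the algorithm and Section~\ref{sec_results} states the results. Section~\ref{sec_examples} gives two examples that clarify the relation to \cite{ali}, and Section~\ref{sec_conclusion} contains closing comments. Proofs are in the appendices; the global theorem needs only Appendices~\ref{app_prelim}, \ref{app_lemma} and \ref{app_global}.

%===
\section{System Model}\label{sec_model}

The model is that of \cite{ali}. There is a set $\Ng$ of $m$ groups. Group $i$ has a set $\Ni$ of clients, and $N\triangleq\sum_{i\in\Ng}|\Ni|$. Client $k\in\Ni$ has loss $F_{i,k}:\mathbb{R}^d\to\mathbb{R}$, and the group and global losses are
\begin{align}\label{eq_losses}
f_i(x)\triangleq\frac{1}{|\Ni|}\sum_{k\in\Ni}F_{i,k}(x),\qquad f(x)\triangleq\sum_{i\in\Ng}\frac{|\Ni|}{N}f_i(x).
\end{align}

Training starts from a fixed model $x^1$. In global round $u$, LPS $i$ receives $x^u$ and runs $t_i^u$ local iterations:
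\begin{align}\label{eq_local}
x_i^{u,0}=x^u,\qquad x_i^{u,l+1}=x_i^{u,l}-\frac{\alpha}{|\Ni|}\sum_{k\in\Ni}g_{i,k}^{u,l},\quad 0\leq l<t_i^u.
\end{align}
Here $g_{i,k}^{u,l}\triangleq\tilde g_{i,k}(x_i^{u,l})$ is a stochastic gradient that client $k$ computes from a fresh sample. The GPS then combines the normalized updates:
\begin{align}\label{eq_global}
x^{u+1}=x^u+\sum_{i\in\Ng}\frac{|\Ni|}{N}\,\frac{x_i^{u,t_i^u}-x^u}{t_i^u}
=x^u-\frac{\alpha}{N}\sum_{i\in\Ng}\sum_{k\in\Ni}\frac{1}{t_i^u}\sum_{l=0}^{t_i^u-1}g_{i,k}^{u,l}.
\end{align}

The $l$th iteration of group $i$ in round $u$ lasts a random time $\tau_{i,l}^u$, and the global aggregation lasts a random time $\tau_g^u$. A {\it sync time} $S$ and a {\it system time} $T$ determine the numbers of local iterations and global rounds:
\begin{align}\label{eq_counts}
t_i^u\triangleq\min\Bigg\{n\geq1:\sum_{l=1}^n\tau_{i,l}^u\geq S\Bigg\},\quad
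\U\triangleq\min\Bigg\{n\geq1:\sum_{u=1}^n\Bigg(\max_{i\in\Ng}\sum_{l=1}^{t_i^u}\tau_{i,l}^u+\tau_g^u\Bigg)\geq T\Bigg\}.
\end{align}
As is implicit in \cite{ali}, the delays are independent of the gradient samples. The bounds there are conditional on the iteration counts, and so are ours: {\it throughout, $\E$ denotes expectation given $\U$ and all the $t_i^u$.} These counts are therefore constants in what follows.

Finally, let $w_i$ be the size of group $i$ relative to the mean group size, and define
\begin{align}\label{eq_constants}
w_i\triangleq\frac{m|\Ni|}{N},\qquad
\kappa\triangleq\frac1m\sum_{i\in\Ng}w_i^2,\qquad
D_u\triangleq\frac1m\sum_{i\in\Ng}\frac{w_i^2}{t_i^u}\sum_{l=0}^{t_i^u-1}l^2.
\end{align}
The constant $\kappa$ is the same as in \cite{ali}. Since the $w_i$ have mean $1$, we have $\kappa\geq1$.

%===
\section{Main Results}\label{sec_results}

We work under the four assumptions of \cite{ali}. Each holds for all $i$, $k$ and all $x,y\in\mathbb{R}^d$.

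\noindent\textbf{Assumption 1.} ({\it Smoothness}). $\|\nabla F_{i,k}(x)-\nabla F_{i,k}(y)\|\leq L\|x-y\|$, where $L>0$.

\noindent\textbf{Assumption 2.} ({\it Unbiased Gradient}). $\E\,\tilde g_{i,k}(x)=\nabla F_{i,k}(x)$.

\noindent\textbf{Assumption 3.} ({\it Bounded Gradient}). $\E\|\tilde g_{i,k}(x)\|^2\leq G^2$.

\noindent\textbf{Assumption 4.} ({\it Bounded Variance}). $\E\|\tilde g_{i,k}(x)-\nabla F_{i,k}(x)\|^2\leq\sigma^2$.

Because samples are fresh, Assumptions 2--4 apply to $g_{i,k}^{u,l}$ conditionally on $(x^u,x_i^{u,l})$. In \cite{ali}, $L$-smoothness is displayed as a quadratic upper bound, but the proof of the global theorem uses it in the standard Lipschitz form above. Section~\ref{sec_ex_smooth} shows that the upper bound alone would not suffice. The losses need not be convex or equal to one another.

Our one lemma concerns an average of gradient steps, each with its own bias $b_j$ and noise $\xi_j$ (see Appendix~\ref{app_lemma} for the proof).

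\begin{lemma}\label{lem_descent}
Let $\phi:\mathbb{R}^d\to\mathbb{R}$ have an $L$-Lipschitz gradient and let $0<\alpha\leq\frac1L$. Let $\A$ denote a convex combination, with deterministic weights, over finitely many indices $j$. Let $x,b_j,\xi_j$ be square-integrable random vectors with $\E[\xi_j\mid x,b_j]=0$ for each $j$. Then $x^+\triangleq x-\alpha\,\A[\nabla\phi(x)+b_j+\xi_j]$ satisfies
\begin{align}\label{eq_descent}
\E\|\nabla\phi(x)\|^2\leq\frac2\alpha\,\E\big[\phi(x)-\phi(x^+)\big]+\A\big[\E\|b_j\|^2+\alpha L\,\E\|\xi_j\|^2\big].
\end{align}
\end{lemma}

\begin{remark}
The hypothesis involves one index at a time. For $j'\neq j$, the noise $\xi_j$ may be correlated with both $\xi_{j'}$ and $b_{j'}$. This is what allows early noise in a round to influence later gradients.
\end{remark}

Applying the lemma to a local iteration and to a global round gives the two theorems below, proved in Appendices~\ref{app_group} and \ref{app_global}. Neither theorem depends on the other.

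\begin{theorem}[\textbf{Convergence per Group}]\label{thm_group}
Let $0<\alpha\leq\frac1L$. Suppose, as in \cite[Appendix~C]{ali}, that the clients of group $i$ sample independently. With $M_i\triangleq\sum_{u=1}^{\U}t_i^u$,
\begin{align}\label{eq_group_bound}
\frac1{M_i}\sum_{u=1}^{\U}\sum_{l=0}^{t_i^u-1}\E\big\|\nabla f_i(x_i^{u,l})\big\|^2
\leq{}&\frac{2}{\alpha M_i}\Big(f_i(x^1)-\E f_i\big(x_i^{\U,t_i^{\U}}\big)\Big)+\frac{\alpha L\sigma^2}{|\Ni|}\nonumber\\
&+\frac{G^2}{M_i}\sum_{u=1}^{\U-1}2(t_i^u+1).
\end{align}
\end{theorem}

\begin{remark}
The bound in \cite[Theorem~1]{ali} is \eqref{eq_group_bound} with $2(t_i^u+1)$ replaced by $\frac1\alpha+2(L+1)\alpha\big((t_i^u)^2+\kappa\big)$. It follows from \eqref{eq_group_bound}, because $\kappa\geq1$ and $2(t+1)\leq\frac1\alpha+\alpha(t+1)^2\leq\frac1\alpha+2\alpha(t^2+1)$.
\end{remark}

\begin{theorem}[\textbf{Global Convergence}]\label{thm_global}
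For every $0<\alpha\leq\frac1L$,
\begin{align}\label{eq_global_bound}
\frac1\U\sum_{u=1}^{\U}\E\|\nabla f(x^u)\|^2
\leq\frac{2}{\alpha\U}\Big(f(x^1)-\E f(x^{\U+1})\Big)+\alpha L\kappa\sigma^2+\frac{\alpha^2L^2G^2}{\U}\sum_{u=1}^{\U}D_u.
\end{align}
\end{theorem}

\begin{remark}
In the notation \eqref{eq_constants}, the five terms that bound the same quantity in \cite[Theorem~2]{ali} are
\begin{align}\label{eq_original}
&\frac{2}{\alpha\U}\Big(f(x^1)-\E f(x^{\U+1})\Big)+\alpha L\kappa\sigma^2
+\frac{12\alpha^2L^2}{\U}\sum_{u=1}^{\U}\frac1m\sum_{i\in\Ng}w_i^2\big(t_i^{u-1}\big)^2\nonumber\\
&\qquad+12\alpha^2L^2G^2\kappa^2+\frac{4\alpha^2L^2G^2}{\U}\sum_{u=1}^{\U}D_u.
\end{align}
The first two agree with those in \eqref{eq_global_bound}, the next two are nonnegative, and the last is four times ours. Hence Theorem~\ref{thm_global} implies \cite[Theorem~2]{ali}. This is so for any convention on $t_i^0$, and also if the third term is given the factor $G^2$ that \cite[Lemma~1]{ali} would supply.
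\end{remark}

When the local delays are bounded away from zero, so that $D_u$ is bounded, we obtain the rate of \cite[Corollary~1]{ali} with explicit constants (see Appendix~\ref{app_rate}).

\begin{corollary}[\textit{Rate of Convergence}]\label{cor_rate}
Suppose that $\Delta\triangleq f(x^1)-\inf f$ is finite and that $\tau_{i,l}^u\geq c_i>0$ almost surely. Put $t_i^{\max}\triangleq\max\{1,\lceil S/c_i\rceil\}$ and $D\triangleq\frac1{3m}\sum_{i\in\Ng}(w_it_i^{\max})^2$. For $\alpha=\min\{\frac1{\sqrt\U},\frac1L\}$,
\begin{align}
\frac1\U\sum_{u=1}^{\U}\E\|\nabla f(x^u)\|^2\leq\frac{2\Delta+L\kappa\sigma^2}{\sqrt\U}+\frac{2L\Delta+L^2G^2D}{\U}=\mathcal{O}\Big(\frac1{\sqrt\U}\Big).
\end{align}
\end{corollary}

%===
\section{Examples}\label{sec_examples}

The two examples below support comments made earlier, and are not used in the proofs. Both have $d=1$, $\alpha=1$, $x^1=0$ and $\U=1$.

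\subsection{Signal and Noise Are Correlated Within a Round}\label{sec_ex_split}

Take one group with one client. Let $\bar g$ and $\bar h$ be the averages of the stochastic and the true gradients along the round. The second-moment estimate in \cite[Appendix~D]{ali} then reads $\E\bar g^2\leq\sigma^2+\E\bar h^2$.

Let $F'(x)=-x$ on $[-3,3]$ and $F'(x)=-3\,\mathrm{sign}(x)$ elsewhere. At iteration $l$, let the noise be an independent uniform sign $\epsilon_l$. Assumptions 1--4 hold with $L=\sigma=1$ and $G^2=10$. In a round of three iterations, the true gradients are $0$, $\epsilon_0$ and $2\epsilon_0+\epsilon_1$. Thus $\bar h=(3\epsilon_0+\epsilon_1)/3$ and $\bar g=(4\epsilon_0+2\epsilon_1+\epsilon_2)/3$, and
\begin{align}
\E\bar g^2=\frac{21}{9}>\frac{19}{9}=\sigma^2+\E\bar h^2.
\end{align}
So shortening the drift estimate in \cite{ali} would not by itself give a complete proof. Theorem~\ref{thm_global} shows that the conclusion of \cite{ali} is nevertheless correct.

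\subsection{The Meaning of Smoothness}\label{sec_ex_smooth}

Take two groups, each with one client, exact gradients and two local iterations. Let $f_1'(x)=2$ and $f_2'(x)=-1-2\min\{\max\{x,0\},1\}$, so that $G=3$. Both losses are concave, and hence satisfy the quadratic upper bound for {\it every} $L>0$. The first group sees the gradients $2,2$ and the second sees $-1,-3$, so the global model does not move. Therefore \eqref{eq_original} tends to $0$ as $L\to0$, whereas $|f'(0)|^2=1/4$. The theorem of \cite{ali} must thus be read with Lipschitz gradients, as in its proof and in Assumption~1.

%===
\section{Conclusion}\label{sec_conclusion}

The convergence guarantees for delay sensitive HFL have been derived from one descent lemma for averaged steps. Applying Jensen's inequality first reduces a global round to a single stochastic gradient, whose bias and variance are immediate to bound. The resulting global bound holds for all $0<\alpha\leq1/L$, and the error it charges to a round depends only on that round's iteration counts. Since the argument ignores independence across clients, its noise term, like the one in \cite{ali}, does not decrease as clients are added.

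\appendices

%===
\section{Preliminaries}\label{app_prelim}

Three textbook facts are used.
\begin{itemize}
\item {\it Smoothness.} If $\nabla\phi$ is $L$-Lipschitz, then $\phi(y)\leq\phi(x)+\langle\nabla\phi(x),y-x\rangle+\frac L2\|y-x\|^2$. Equivalently,
\begin{align}\label{eq_square}
2L\big(\phi(y)-\phi(x)\big)+\|\nabla\phi(x)\|^2\leq\|\nabla\phi(x)+L(y-x)\|^2.
\end{align}
\item {\it Jensen's inequality.} $\|\A[z_j]\|^2\leq\A[\|z_j\|^2]$ for any convex combination $\A$.
\item {\it Bias-variance identity.} If $\E[\xi\mid z]=0$, then $\E\|z+\xi\|^2=\E\|z\|^2+\E\|\xi\|^2$.
\end{itemize}
By Assumption~1, $f_i$ and $f$ have $L$-Lipschitz gradients. By Assumption~3, all iterates are square-integrable. Hence every expectation below is finite.

%===
\section{Proof of Lemma~\ref{lem_descent}}\label{app_lemma}

Put $a=\nabla\phi(x)$ and $\beta=\alpha L\in(0,1]$. Then
\begin{align*}
2L\,\E\big[\phi(x^+)-\phi(x)\big]+\E\|a\|^2
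&\overset{\text{(i)}}{\leq}\E\big\|\A[(1-\beta)a-\beta b_j-\beta\xi_j]\big\|^2\\
&\overset{\text{(ii)}}{\leq}\A\big[\E\|(1-\beta)a-\beta b_j-\beta\xi_j\|^2\big]\\
&\overset{\text{(iii)}}{=}\A\big[\E\|(1-\beta)a-\beta b_j\|^2+\beta^2\,\E\|\xi_j\|^2\big]\\
&\overset{\text{(iv)}}{\leq}(1-\beta)\,\E\|a\|^2+\beta\,\A\big[\E\|b_j\|^2+\beta\,\E\|\xi_j\|^2\big].
\end{align*}
Step (i) is \eqref{eq_square} with $y=x^+$; (ii) is Jensen's inequality; (iii) uses $\E[\xi_j\mid x,b_j]=0$; and (iv) is Jensen's inequality with weights $1-\beta$ and $\beta$. Rearranging and dividing by $\beta$ gives \eqref{eq_descent}. \hfill$\blacksquare$

%===
\section{Proof of Theorem~\ref{thm_group}}\label{app_group}

Apply Lemma~\ref{lem_descent} to one step of \eqref{eq_local}, with $\phi=f_i$, $x=x_i^{u,l}$, a single index, $b=0$, and $\xi=\frac1{|\Ni|}\sum_{k}g_{i,k}^{u,l}-\nabla f_i(x_i^{u,l})$. Independence of the clients and Assumptions 2 and 4 give $\E\|\xi\|^2\leq\sigma^2/|\Ni|$. Summing over $l$ and $u$,
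\begin{align}\label{eq_group_sum}
\sum_{u=1}^{\U}\sum_{l=0}^{t_i^u-1}\E\big\|\nabla f_i(x_i^{u,l})\big\|^2
\leq{}&\frac2\alpha\Big(f_i(x^1)-\E f_i\big(x_i^{\U,t_i^{\U}}\big)\Big)+\frac{M_i\alpha L\sigma^2}{|\Ni|}\nonumber\\
&+\frac2\alpha\sum_{u=1}^{\U-1}\E\Big[f_i(x^{u+1})-f_i\big(x_i^{u,t_i^u}\big)\Big].
\end{align}
Every stochastic gradient has expected norm at most $G$. So $f_i$ is $G$-Lipschitz by Assumption~2, while \eqref{eq_global} and \eqref{eq_local} give $\E\|x^{u+1}-x^u\|\leq\alpha G$ and $\E\|x^u-x_i^{u,t_i^u}\|\leq\alpha t_i^uG$. The $u$th summand in the last sum of \eqref{eq_group_sum} is therefore at most $\alpha G^2(t_i^u+1)$. Dividing by $M_i$ gives \eqref{eq_group_bound}. \hfill$\blacksquare$

%===
\section{Proof of Theorem~\ref{thm_global}}\label{app_global}

Fix a round $u$, and average over the triples $j=(i,k,l)$ by
\begin{align*}
\A[z_j]\triangleq\frac1m\sum_{i\in\Ng}\frac1{|\Ni|}\sum_{k\in\Ni}\frac1{t_i^u}\sum_{l=0}^{t_i^u-1}z_{i,k,l}.
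\end{align*}
Equations \eqref{eq_losses} and \eqref{eq_global} say that $\nabla f(x^u)=\A[w_i\nabla F_{i,k}(x^u)]$ and $x^{u+1}=x^u-\alpha\,\A[w_ig_{i,k}^{u,l}]$. Hence $x^{u+1}=x^u-\alpha\,\A[\nabla f(x^u)+b_j+\xi_j]$, where
\begin{align*}
b_j\triangleq w_i\Big(\nabla F_{i,k}(x_i^{u,l})-\nabla F_{i,k}(x^u)\Big),\qquad
\xi_j\triangleq w_i\Big(g_{i,k}^{u,l}-\nabla F_{i,k}(x_i^{u,l})\Big).
\end{align*}
Since $b_j$ is a function of $(x^u,x_i^{u,l})$, Assumption~2 gives $\E[\xi_j\mid x^u,b_j]=0$. Assumption~4 gives $\E\|\xi_j\|^2\leq w_i^2\sigma^2$. By \eqref{eq_local}, $x^u-x_i^{u,l}$ is $\alpha l$ times an average of stochastic gradients, so Assumptions 1 and 3 and Jensen's inequality give $\E\|b_j\|^2\leq w_i^2L^2\alpha^2l^2G^2$. As $\A[w_i^2]=\kappa$ and $\A[w_i^2l^2]=D_u$, Lemma~\ref{lem_descent} yields
\begin{align*}
\E\|\nabla f(x^u)\|^2\leq\frac2\alpha\,\E\big[f(x^u)-f(x^{u+1})\big]+\alpha L\kappa\sigma^2+\alpha^2L^2G^2D_u.
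\end{align*}
Averaging over $u=1,\dots,\U$ gives \eqref{eq_global_bound}. \hfill$\blacksquare$

%===
\section{Proof of Corollary~\ref{cor_rate}}\label{app_rate}

By \eqref{eq_counts}, $t_i^u\leq t_i^{\max}$. Since $\frac1t\sum_{l=0}^{t-1}l^2\leq t^2/3$, it follows that $D_u\leq D$. Insert this in \eqref{eq_global_bound}, together with $f(x^1)-\E f(x^{\U+1})\leq\Delta$, $\alpha\leq1/\sqrt\U$ and $1/\alpha\leq\sqrt\U+L$. \hfill$\blacksquare$

\end{document}
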